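# How Many Samples Is a Context Worth? Tight Bounds for Value Estimation with Shared State Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional meta-reinforcement learning assigns a state representation to each context and fits each task's value function by ridge regression on Monte Carlo returns. Its advantage has been argued by comparing upper bounds. We determine how large the advantage can be, for bounded values and representations of unrestricted dimension and scale.

With two contexts, $S$ states and deterministic returns, conditional ridge regression can have risk at most $2^{-n}$ after $n$ samples. On the same tasks, every shared representation has risk at least $1/4-n/S$, for every learner whose weights lie in the span of the sampled features.

More generally, suppose that $k$ contexts allow a small fixed risk with $n$ samples. To reach twice that risk, clipped ridge regression on the best shared representation needs $\Theta(\min\{k\rho n,S\})$ samples in the worst case. Here $\rho$ is the coverability of the initial state distributions within a context. With noisy returns, we also show that more data can raise the ridge risk of the best representation by a factor $\Omega(\sqrt S)$.

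## 1 Introduction

Reinforcement learning is expensive in samples, and meta-reinforcement learning (meta-RL) lowers the expense by reusing structure across tasks. A common design learns a state representation in advance and fits only a linear value head on each new task. When tasks fall into clusters, such as a robot's deliveries in different buildings, one can share a single representation or select one using a context that names the cluster.

Sun, Toni and Andreopoulos [2024] formalize these choices as unconditional and conditional meta-RL. They bound the transfer risk of ridge regression in both settings, and find that the conditional bound is smaller when initial state distributions differ between clusters. In their example the reported ratio is 1.64. Comparing two upper bounds leaves open whether the best shared representation is actually worse, and by how much.

A natural guess is that $k$ contexts save at most a factor of order $k$ in samples, since one can concatenate the $k$ representations. We show that this guess fails by as much as the state space allows. Two task families can each be learned from a constant number of samples, while their union requires $\Omega(S)$ samples from every kernel expansion (Theorem 1). A lookup table needs only $O(S)$.

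We then identify the missing factor. At a small fixed accuracy, with clipping allowed, the worst-case price of sharing is $k\rho$ until the tabular limit is reached (Corollary 1). The coverability $\rho$ measures how much initial distributions vary *within* a cluster. If they vary only *between* clusters, the price is $O(k)$ (Proposition 2). Finally, we prove two further lower bounds for ridge regression with noisy returns (Theorem 3).

## 2 Related work

**Conditional meta-learning:** The closest results are those of Sun et al. [2024] and Denevi et al. [2022]. The latter exhibit $k$ clusters on which the conditional upper bound improves on the unconditional one by $\sqrt k$. Neither paper proves a lower bound against all shared representations. Maurer et al. [2016] separate representation learning from independent learning by equivariant algorithms. In our comparison, both sides use their optimal representations.

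**Limits of kernel methods:** Our projection argument follows the Hadamard lower bound of Warmuth and Vishwanathan [2005] and the dimension bounds of Kamath et al. [2020]. Input distributions that reveal the target appear in Daniely and Malach [2020] and Malach et al. [2021], and our marker states adapt that device. Those two papers, and the distribution-free result of Barzilai [2026], separate fixed features from trained networks. We separate one kernel from two. Small dimension and large margin are both preserved under unions, so neither can produce this separation. We are not aware of an earlier result of this kind.

**Coverage and ridge regression:** Coverability is due to Xie et al. [2023]. Our use of rejection sampling resembles the coupling of Haghtalab et al. [2021]. The leave-one-out analysis follows Forster and Warmuth [2002] and Mourtada et al. [2021]. Our conditional features absorb noise in private coordinates, as in benign overfitting [Bartlett et al., 2020]. Nakkiran et al. [2021] give a heteroscedastic example in which optimally tuned ridge regression is slightly worse with two samples than with one. Theorem 3(b) gives an unbounded ratio, with constant noise variance and the whole representation optimized.

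## 3 Background

A task $\mathcal M$ consists of a discounted Markov decision process on a set $\mathcal S$ of $S$ states, a policy, and an initial distribution $\nu$. Its value function is $V$. Throughout, $|V|\le1$, and the return from each state has variance at most $\sigma^2$. Tasks and contexts are drawn from a finitely supported distribution $p(\mathcal M,c)$ with $k$ contexts.

We specify examples through $(\nu,V)$, since any $V$ can be realized on any transition matrix $P$. With reward $(I-\gamma P)V$, the return is
$$V(s_0)+\sum_{t\ge1}\gamma^t\big(V(s_t)-PV(s_{t-1})\big).$$
It has mean $V(s_0)$ and variance at most $\gamma^2/(1-\gamma^2)$. For $P=I$ it is deterministic. For $P=I$ and two equally likely actions with rewards $(1-\gamma)V(s)\pm\sqrt{1-\gamma^2}$, its variance is exactly 1.

### 3.1 Within-task objective

The learner receives $n$ independent pairs $(s_l,y_l)$, where $s_l\sim\nu$ and $y_l$ is a return from $s_l$. Given a representation $\phi$, ridge regression outputs $\hat V=\phi^\top\hat w$, where
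$$\hat w=\arg\min_w\ \frac1n\sum_{l=1}^n(\phi(s_l)^\top w-y_l)^2+\frac12\|w\|^2.\tag{1}$$
The dimension of $\phi$ is unrestricted. As in Denevi et al. [2022], so is its scale, which amounts to normalizing $\phi$ and tuning the penalty.

A *span learner* is any rule with $\hat w\in\operatorname{span}\{\phi(s_1),\dots,\phi(s_n)\}$. Its coefficients may depend on anything, including the true task and its context. This class contains ridge regression with any tuning, gradient descent from zero on any loss of the training predictions, and all kernel expansions. *Clipping* projects each prediction onto $[-1,1]$.

### 3.2 Unconditional meta-RL

We measure the excess transfer risk over the true value function,
$$\mathcal E=\mathbb E\|\hat V-V\|_\nu^2,\qquad \|f\|_\nu^2=\sum_s\nu(s)f(s)^2,$$
averaged over the task and its sample. Let $U_n$ be the infimum of $\mathcal E$ for ridge regression over all shared representations $\phi(s)$. Let $U_n^{\rm clip}\le U_n$ be the same infimum with clipping. The representation may depend on $p$ and $n$, so lower bounds hold however much meta-training is done.

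### 3.3 Conditional meta-RL

Let $C_n$ be the infimum for unclipped ridge regression over representations $\phi(s,c)$. The *coverability* is
$$\rho=\max_c\rho_c,\qquad \rho_c=\sum_s\ \max_{\mathcal M:\ p(\mathcal M,c)>0}\nu_{\mathcal M}(s).$$
It lies in $[1,S]$, and equals 1 exactly when the context determines $\nu$.

For a conditional learner, put $W^2=\mathbb E\|\hat V\|_{\bar\nu}^2$, where $\bar\nu=\mathbb E\nu$. The assumptions $\|\phi\|\le1$ and $\|w\|\le W_{\max}$ of Sun et al. imply $W\le W_{\max}$. Our examples have small $W$ but large $W_{\max}$.

## 4 The largest advantage of conditional meta-RL

We begin with the construction. Proofs are given in the appendices.

Let $F$ be a Hadamard matrix of order $d$, and let $\theta\in(0,1)$. There are $md$ *marker* states $(g,j)\in[m]\times[d]$ and a set $B$ of $M$ *target* states. A task is a uniformly random triple $(c,g,i)\in[k]\times[m]\times[d]$, with context $c$. It starts at a uniform marker of group $g$ with probability $\theta$, and at a uniform target otherwise. Given vectors $h_{c,g,i}\in[-1,1]^B$, its values are
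$$V(g',j)=F_{ij}\quad\text{for every }g',\qquad V(b)=h_{c,g,i}(b)\quad\text{for }b\in B.$$
The context is independent of $\nu$, and $\rho=\theta m+1-\theta$.

A conditional representation can transmit the values observed at the markers to all targets. A shared representation has only one direction per marker with which to serve $k$ contexts.

**Theorem 1.** *Let $k,m,d$ be powers of two and $M=kmd$. Let the vectors $h_{c,g,i}$ be the rows of a Hadamard matrix of order $M$. For all $n\ge1$,*
$$C_n\le\Big(1-\frac\theta d\Big)^n+\sigma^2\Big(\frac{2d}{\theta n}+\frac nM\Big).\tag{2}$$
*For every shared representation, every span learner with $N$ samples has*
$$\mathcal E\ge(1-\theta)\Big(1-\frac1k-\frac NM\Big).\tag{3}$$

The term $1-1/k$ is optimal for span learners. Using the representation of the best single context and predicting zero on the others achieves risk arbitrarily close to $1-(1-C_n)/k$, or lower.

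**Example.** Take $k=2$, $d=1$, $\theta=1/2$ and deterministic returns. Let $m=M\ge2$ be a power of two, and let $h_{c,g,1}$ be row $g+c \pmod M$ of a Hadamard matrix. The proof of Theorem 1 covers this variant. It has $S=2M$ and
$$C_n\le2^{-n},\qquad U_n\ge\frac14-\frac nS.$$
The context is independent of the initial distribution, which depends only on $g$. It is also independent of the rewards and dynamics, which depend only on $g+c$. In particular, the conditional moments of $\nu$ used by Sun et al. equal the unconditional ones. Yet this bit of context reduces the sample size from $\Omega(S)$ to a constant.

A constant lower bound survives clipping, for a different choice of values.

**Proposition 1.** (Clipped predictions) *There is an absolute constant $c_0>0$ with the following property. Let $k\ge2$, $m$ and $d$ be powers of two, $T=kmd$ and $M=7T$. For some choice of the vectors $h_{c,g,i}$, inequality (2) holds, and every clipped span learner with a shared representation and $N\le T/4$ samples has $\mathcal E\ge(1-\theta)c_0$.*

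The constant comes from a counting argument and is very small.

### 4.1 Conditional vs unconditional sample complexity

Conversely, every conditional span learner can be converted into a shared representation.

**Theorem 2.** *Suppose an unclipped conditional span learner has risk at most $\varepsilon$ with $n$ samples. Let $\delta\in(0,1)$ and $D=3k\rho\,(n+\ln(1/\delta))$. For every $N\ge1$,*
$$U_N^{\rm clip}\le\Big(\sqrt{\varepsilon+\delta+\sigma^2D/N}+2\sqrt{D/N}\Big)^2,\tag{4}$$
$$U_N\le(1+\delta)^2\Big(\varepsilon+2\delta+\Big(\frac{W^2}{\delta^2}+\sigma^2\Big)\frac DN\Big).\tag{5}$$

The upper and lower bounds match, with no logarithmic gap in $k,\rho,n$ or $S$.

**Corollary 1.** (The price of sharing) *Fix $\sigma\ge0$ and $\varepsilon\in(0,1/16)$. Let $k\ge2$, $\rho\ge1$, $S\ge16$ and $n\ge2\ln(1/\varepsilon)$. Consider all task distributions with at most $k$ contexts, coverability at most $\rho$ and at most $S$ states, on which conditional ridge regression attains risk at most $\varepsilon$ with $n$ samples.*

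*(a) If $\varepsilon<c_0/4$, the worst-case sample size needed for $U_N^{\rm clip}\le2\varepsilon$ is*
$$\Theta\big(\min\{k\rho n,\ S\}\big).$$

*(b) If the conditional learner is also required to have $W\le2$, the same formula holds for $U_N\le2\varepsilon$, without clipping or a further restriction on $\varepsilon$.*

*The implied constants depend only on $\varepsilon$ and $\sigma$.*

The factor $\rho$ arises only when a task's initial distribution carries information about its values beyond the context.

**Proposition 2.** (Conditional independence) *Under the hypothesis of Theorem 2, suppose $\nu$ and $V$ are independent given $c$. For every $\delta>0$,*
$$U_N\le(1+\delta)^2\Big(\varepsilon+\sigma^2\delta+\frac{kn}{\delta N}\Big).$$

At fixed $\varepsilon$ and $\sigma$, therefore, $O(kn)$ samples suffice. Theorem 1 with $m=1$ shows that this order can be necessary. The proposition applies whenever each cluster has a single initial distribution, as in the worked example and synthetic experiments of Sun et al.

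## 5 Ridge regression with noisy returns

In the Example, one initial state has probability $1/2$. For ridge regression with noise, there is a second obstruction that needs no such state. A representation that transmits marker values must also fit noise at the sampled targets. This is harmless only while the sample covers a small part of the initial distribution.

**Theorem 3.** *The following hold for unclipped ridge regression (1), with returns of variance exactly 1 at every state.*

*(a) For each $n\ge128$ there is a task distribution with two equally likely contexts and $O(n^3)$ states such that*
$$C_n\le 3/n,\qquad U_n\ge1/800.$$
*Every task has $\max_s\nu(s)\le1/n$, and every task of the second context has $V=0$.*

*(b) For each power of four $M\ge256$ there is a task distribution with one context and $2M$ states such that*
$$C_{\sqrt M}\le6/\sqrt M,\qquad C_M\ge1/800.$$

By part (a), a cluster with nothing to learn can spoil every shared representation. Part (b) shows that the term $n/M$ in (2) cannot be deleted. It also shows that any general upper bound on $C_n$ that decreases with $n$ must sometimes be loose by a factor $\Omega(\sqrt S)$.

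## 6 Conclusions

For linear value estimation, one bit of context can make the difference between constant and tabular sample complexity. At a small fixed accuracy, with clipping or bounded $W$, the worst-case price of sharing is the number of contexts times their internal coverability, up to the tabular limit.

These results concern policy evaluation with a representation that stays fixed within each task. The lower bounds do not cover learners that infer the context and then switch representations. We leave open whether Corollary 1 holds with neither clipping nor a bound on $W$.

## A Leave-one-out bounds for the within-task algorithm

Fix features $\psi$ and $\lambda>0$, and consider minimizing $\sum_l(\psi(s_l)^\top w-y_l)^2+\lambda\|w\|^2$. With $N$ samples, this is (1) for $\phi=\sqrt{N/(2\lambda)}\,\psi$.

For a list of states with feature matrix $\Psi$, the fitted values are $Ay$, where
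$$A=\Psi(\Psi^\top\Psi+\lambda I)^{-1}\Psi^\top,\qquad 0\preceq A\preceq I.$$
We call $A$ the hat matrix of the list. Write $v_l=V(s_l)$ and $y=v+\xi$. Let $\hat v_l$ be the prediction at $s_l$ when example $l$ is omitted and $\lambda$ is unchanged. Replacing $y_l$ by $\hat v_l$ makes the full fit equal to this leave-one-out fit. Thus $\hat v_l=A_{ll}\hat v_l+\sum_{j\ne l}A_{lj}y_j$, or
$$(1-A_{ll})(\hat v_l-v_l)=(Av-v)_l+\sum_{j\ne l}A_{lj}\xi_j.\tag{6}$$

**Lemma 1.** *Let $\psi$ have dimension at most $D$, with $\|\psi(s)\|^2\le\beta\lambda$ for all $s$. For a task and any $w$, put*
$$\Delta=\|\psi^\top w-V\|_\nu^2+\frac{\lambda\|w\|^2}N+\sigma^2\min\{D/N,\beta\}.$$
*With $N$ samples, the risk on this task is at most $(1+\beta)^2\Delta$. With clipping, it is at most $(\sqrt\Delta+2\sqrt{D/N})^2$.*

*Proof.* Draw $N+1$ examples. The risk is the average over $l$ of $\mathbb E(\hat v_l-v_l)^2$. Optimality of the ridge fit to $v$ gives $\|Av-v\|^2\le\|\Psi w-v\|^2+\lambda\|w\|^2$. Also,
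$$\|A\|_F^2\le\operatorname{Tr}A\le\min\{D,(N+1)\beta\}.$$
Given the states, the $\xi_j$ are independent and centered. So (6) yields
$$\frac1{N+1}\sum_l\mathbb E\big[(1-A_{ll})^2(\hat v_l-v_l)^2\big]\le\Delta.$$
The Sherman–Morrison formula gives $(1-A_{ll})^{-1}\le1+\beta$, which proves the first claim.

The clipped error is at most $\min\{|\hat v_l-v_l|,2\}$, and hence at most $(1-A_{ll})|\hat v_l-v_l|+2A_{ll}$. Minkowski's inequality and $\sum_lA_{ll}^2\le D$ prove the second claim. □

## B Proofs of the separations

**Lemma 2.** *For any vectors $h_{c,g,i}\in[-1,1]^B$, there are conditional representations $\phi_t$ such that, as $t\to\infty$, the ridge risk has a limit bounded by the right side of (2), and $W^2$ has a limit at most $1+\sigma^2$.*

*Proof.* Put $x_{c,g,j}(b)=\frac1d\sum_iF_{ij}h_{c,g,i}(b)$. Orthogonality gives
$$h_{c,g,i}(b)=\sum_jF_{ij}\,x_{c,g,j}(b),\qquad \sum_jx_{c,g,j}(b)^2\le1.\tag{7}$$
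With $(e_s)$ the standard basis of $\mathbb R^{\mathcal S}$, define
$$\phi_t((g,j),c)=t\,e_{(g,j)},\qquad \phi_t(b,c)=t\sum_{g,j}x_{c,g,j}(b)\,e_{(g,j)}+t^2e_b.$$

*The limiting predictor.* Write the weights as $(u/t,z/t^2)$. The prediction is $u_{g,j}$ at marker $(g,j)$, and $\sum_{g,j}x_{c,g,j}(b)u_{g,j}+z_b$ at target $b$.

Fix a sample. Let $(u^*,z^*)$ fit the mean observed return at each sampled state and vanish on the coordinates of unsampled states. Let $\ell\ge0$ be the training loss minus its minimum, which $(u^*,z^*)$ attains. The ridge solution satisfies
$$\ell(u,z)+\frac{\|u\|^2}{2t^2}+\frac{\|z\|^2}{2t^4}\le\frac{\|u^*\|^2}{2t^2}+\frac{\|z^*\|^2}{2t^4}.$$
Hence the fitted values tend to the observed means, and $\limsup\|u\|\le\|u^*\|$. The sampled coordinates of $u$ converge to those of $u^*$, so the other coordinates tend to zero. Also, $z_b=0$ at unsampled targets.

The predictions therefore converge to those of $(u^*,z^*)$. They are linear in the returns and there are finitely many lists of states, so their second moments converge too.

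*Its risk.* Condition on $c$, $g$ and the sampled states. The index $i$ remains uniform. Let $n_j$ count the visits to $(g,j)$, and put $\zeta_j=u^*_{g,j}-F_{ij}$. Then $\zeta_j=-F_{ij}$ if $n_j=0$. Otherwise $\zeta_j$ is an average of $n_j$ centered noise terms.

The columns of $F$ are orthogonal, so $\zeta_j\zeta_{j'}$ has conditional mean zero for $j\ne j'$. Averaging also over the states,
$$\mathbb E\zeta_j^2\le\Pr(n_j=0)+2\sigma^2\,\mathbb E\frac1{n_j+1}\le\Big(1-\frac\theta d\Big)^n+\frac{2\sigma^2d}{\theta n}=:\eta.$$
This bounds the mean squared error at each marker of group $g$.

At an unsampled target the error is $\sum_j\zeta_jx_{c,g,j}(b)$. By (7), this case contributes at most $\eta$. A given target is sampled with probability at most $n/M$, and then has mean squared error at most $\sigma^2$. This proves (2).

Under the same conditioning, the $u^*_{g,j}$ have zero cross moments and second moments at most $1+\sigma^2$. By (7), the prediction at an unsampled target has second moment at most $1+\sigma^2$. The same bound holds at markers and sampled targets, which proves the claim about $W$. □

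**Proof of Theorem 1.** Lemma 2 gives (2). For (3) we use only two properties, both of which also hold in the Example:

1. For each $g$, the $kd$ vectors $h_{c,g,i}$ are distinct rows of a Hadamard matrix of order $M$.
2. Over all tasks, each row occurs equally often.

Generate the sample by drawing uniform targets $b_1,\dots,b_N$ independently of the task. Then replace each, with probability $\theta$, by a uniform marker of group $g$. Condition on $b_1,\dots,b_N$.

Put $\kappa_s=(\phi(s)^\top\phi(b))_{b\in B}$ and $\mathcal L=\operatorname{span}\{\kappa_{b_l}\}_{l\le N}$. On $B$, the prediction of a span learner lies in
$$\mathcal L_g=\mathcal L+\operatorname{span}\{\kappa_{(g,j)}\}_{j\le d}.$$
The orthogonal projection onto $\mathcal L_g$ is $\Pi+\Pi_g$. Here $\Pi$ projects onto $\mathcal L$, and $\Pi_g$ projects onto an orthogonal subspace of dimension at most $d$.

Property 2 gives $\mathbb E\,hh^\top=I$, so $\mathbb E\|\Pi h\|^2\le N$. Property 1 gives $\sum_{c,i}h_{c,g,i}h_{c,g,i}^\top\preceq MI$, so $\mathbb E\|\Pi_gh\|^2\le Md/(kd)=M/k$. Therefore
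$$\mathbb E\operatorname{dist}(h,\mathcal L_g)^2\ge M-N-M/k.$$
Each target has probability $(1-\theta)/M$, which proves (3). □

**Proof of Proposition 1.** We use the theorem of Warren [1968]: if $a\ge b$, then $a$ real polynomials of degree at most $r$ in $b$ variables take at most $(4era/b)^b$ sign patterns in $\{-1,1\}^a$.

A $T\times7T$ matrix of rank at most $3T/4$ can be written as a product $XY$ with at most $6T^2$ variables. Fix a positive integer $q$, clip the entries, and round them to the nearest multiple of $1/q$. For a dense set of pairs $(X,Y)$, no entry equals a rounding threshold. The result is then determined by the signs of $2q$ quadratic polynomials per entry, or $14qT^2$ in total. Hence there are at most $(51q)^{6T^2}$ such rounded matrices.

Draw $h$ uniformly from $[-1,1]^{T\times7T}$. A ball of radius $R$ in $\mathbb R^J$ has volume at most $(2\pi e/J)^{J/2}R^J$. So $h$ lies within root mean square distance $1/q$ of a given matrix with probability at most $(3/q)^{7T^2}$.

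Fix $q>51^6\,3^7$. By a union bound, some $h$ is at distance greater than $1/q$ from every rounded matrix. Rounding moves each entry by at most $1/(2q)$. By continuity, the clipped version of every matrix of rank at most $3T/4$ has mean squared distance at least $c_0=1/(4q^2)$ from $h$.

Use the rows of $h$ as the vectors $h_{c,g,i}$. Lemma 2 gives (2). Given $b_1,\dots,b_N$ as above, the unclipped predictions of all tasks on $B$ lie in $\sum_g\mathcal L_g$. This space has dimension at most $N+md\le3T/4$. The clipped risk is therefore at least $(1-\theta)c_0$. □

## C Constructing a shared representation

**Proof of Theorem 2.** Let $\mu_c(s)=\rho_c^{-1}\max\nu(s)$, with the maximum over tasks of context $c$. For each $c$, draw an infinite independent sequence $s_{c,1},s_{c,2},\dots$ from $\mu_c$, independently of the task. Put $L=\lceil2\rho(n+\ln(1/\delta))\rceil$ and
$$\mathcal F=\operatorname{span}\big\{\phi(\cdot,c)^\top\phi(s_{c,l},c):\ c\in[k],\ l\le L\big\}.$$
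Then $\dim\mathcal F\le kL\le D$.

Given a task with context $c$, scan sequence $c$ and accept each proposed state $s$ with probability $\nu(s)/(\rho_c\mu_c(s))$. The first $n$ accepted states are an independent sample from $\nu$. Draw their returns and run the conditional learner.

Each proposal is accepted with probability $1/\rho_c\ge1/\rho$. The number $Z$ accepted among the first $L$ therefore satisfies
$$\Pr(Z<n)\le2^n\,\mathbb E2^{-Z}\le2^ne^{-L/(2\rho)}\le\delta.$$
Set $f=\hat V$ if $Z\ge n$, and $f=0$ otherwise. Then $f\in\mathcal F$, and
$$\mathbb E\|f-V\|_\nu^2\le\varepsilon+\delta,\qquad \mathbb E\|f\|_{\bar\nu}^2\le W^2.\tag{8}$$

For (4), let $\psi$ be a basis of $\mathcal F$. Apply the clipped bound of Lemma 1 to each task's best approximation in $\mathcal F$, and let $\lambda\to0$. Average over tasks and over $\mathcal F$, using (8) and Jensen's inequality. Some realization of $\mathcal F$ does at least as well as the average.

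For (5), discard states with $\bar\nu(s)=0$, and let $\psi$ be an orthonormal basis of $\mathcal F$ in $L^2(\bar\nu)$. The coordinate vector $w$ of $f$ has $\|w\|=\|f\|_{\bar\nu}$. Reset $\psi(s)$ to zero wherever $\|\psi(s)\|^2>D/\delta$.

By Markov's inequality, the affected states have $\bar\nu$-mass at most $\delta$. Since $\mathcal F$ is independent of the task and $|V|\le1$, the expected approximation error increases by at most $\delta$. Apply Lemma 1 with $\lambda=D/\delta^2$ and $\beta=\delta$, and average using (8). □

**Proof of Corollary 1.** Theorem 2 with $\delta=\varepsilon/8$ gives both upper bounds of order $k\rho n$.

With one-hot features whose scale tends to infinity, ridge regression predicts the observed mean at sampled states and zero elsewhere. A state sampled $n_s$ times has mean squared error at most $(1+2\sigma^2)/(n_s+1)$. Since $\nu(s)\,\mathbb E[1/(n_s+1)]\le1/N$, we get $U_N\le(1+2\sigma^2)S/N$. This gives the upper bounds of order $S$.

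For the lower bounds, use deterministic returns and $\theta=1/2$. Choose powers of two
$$2\le k'\le k,\qquad m\le\rho,\qquad d\le\frac{n}{2\ln(1/\varepsilon)}$$
that maximize $T=k'md$ subject to $8T\le S$. Then $T=\Omega(\min\{k\rho n,S\})$.

With $k'$ contexts, both constructions have at most $8T$ states and coverability at most $\rho$. Since $(1-1/(2d))^n<\varepsilon$, Lemma 2 supplies a conditional representation with risk at most $\varepsilon$ and $W\le2$. For every $N\le T/4$, Proposition 1 gives $U_N^{\rm clip}\ge c_0/2$, which proves (a). Theorem 1 gives $U_N\ge1/8$, which proves (b). □

**Proof of Proposition 2.** Use one feature $\sqrt{p(V\mid c)}\,V(s)$ for each pair $(c,V)$. The resulting shared map satisfies $\|\psi(s)\|^2\le k$.

Fix $(c,\nu)$. Let $X$ be the matrix with entries $X_{V,s}=\sqrt{p(V\mid c)\nu(s)}\,V(s)$. Let $\Pi$ project onto its top $n$ left singular vectors, or all of them if there are fewer.

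Given $(c,\nu)$, the sampled states are independent of $V$. They confine the conditional prediction to a space of dimension at most $n$. By the Eckart–Young theorem, the conditional learner's risk given $(c,\nu)$ is at least $\|X-\Pi X\|_F^2$.

Let $w_V$ equal $\Pi e_V/\sqrt{p(V\mid c)}$ on the coordinates of context $c$, and zero elsewhere. Then
$$\sum_Vp(V\mid c)\|\psi^\top w_V-V\|_\nu^2=\|X-\Pi X\|_F^2,\qquad \sum_Vp(V\mid c)\|w_V\|^2=\operatorname{Tr}\Pi\le n.$$
Apply Lemma 1 with $\lambda=k/\delta$ and $\beta=\delta$, and average over tasks. □

## D Lower bounds with noisy returns

Fix a representation, and take $\psi=\phi$ and $\lambda=n/2$ in Appendix A. Let $A$ be the hat matrix of a list, and $A^0$ that of a sublist with index set $K$. We use three facts.

1. $A_{KK}\preceq A^0$, because matrix inversion reverses the positive definite order.
2. Appending a state increases the trace by between 0 and 1. The lower bound follows from $\operatorname{Tr}A=\operatorname{Tr}\big(I-\lambda(\Psi^\top\Psi+\lambda I)^{-1}\big)$. The upper bound follows from fact 1 and $A\preceq I$.
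3. If all entries outside $K$ are the same state, then $\operatorname{Tr}(A^0-A_{KK})\le1$. Indeed, the difference has rank at most 1 and lies between $0$ and $I$.

The *base family* is the construction of Theorem 1 with $k=d=1$, $m=M$ and $\theta=1/2$. We also allow each marker to be split into equally likely copies with the same value. Giving the copies identical features preserves (2).

Draw $r$ states from a random task of this family, and let $K$ index the target draws. Let $J\subseteq K$ be determined by the positions and identities of those draws, and suppose it indexes distinct states. Write $v_J$ for $v$ with the entries outside $J$ set to zero.

The Hadamard row is uniform and independent of the target draws. Hence fact 1 gives $\mathbb E\,v_J^\top Av_J\le\mathbb E\operatorname{Tr}A^0_{JJ}$. Moreover,
$$|J|=v_J^\top Av+v_J^\top(v-Av),\qquad v^\top Av\le r.$$
Applying Cauchy–Schwarz to each term yields
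$$\frac{\mathbb E|J|}r\le\sqrt{\frac{\mathbb E\operatorname{Tr}A^0_{JJ}}r}+\sqrt{\frac{\mathbb E\|(v-Av)_J\|^2}r}.\tag{9}$$

**Proof of Theorem 3(a).** Choose a power of two $M\in[n^2,2n^2)$. Context 1 is the base family with $n$ copies of each marker. In context 2, $V=0$ and $\nu$ is uniform on a uniformly random $n$-subset $Q$ of $B$. Using zero features in context 2, inequality (2) gives
$$C_n\le\tfrac12(2^{-n}+5/n)\le3/n.$$

Fix a shared representation, with risks $\mathcal E_1$ and $\mathcal E_2$ in the two contexts. Let $\tau$ be the expected trace of the hat matrix of $Q$, listing each state once.

In context 2, a given $b\in Q$ is sampled exactly once with probability $(1-1/n)^{n-1}\ge1/e$. In that event, its mean squared error given the counts $(n_{b'})$ is at least the square of
$$\phi(b)^\top\Big(\lambda I+\sum_{b'\in Q}n_{b'}\phi(b')\phi(b')^\top\Big)^{-1}\phi(b).$$
This expression is convex in the counts. Given $n_b=1$, every count has mean 1. Jensen's inequality, applied first to the counts and then to $b$ and $Q$, gives $\mathcal E_2\ge e^{-1}(\tau/n)^2$.

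In context 1, apply (9) with $r=n+1$. Take $J=K$ if the target draws are distinct, and $J=\emptyset$ otherwise. A repeated target has probability at most $\binom{n+1}2/(4M)<0.13$, so $\mathbb E|J|\ge0.37r$.

Given that they are distinct, and given their number, the targets form a uniform subset of $B$. Its size is at most $n+1$, so fact 2 gives $\mathbb E\operatorname{Tr}A^0_{JJ}\le\tau+1$. Averaging (6) over the noise and applying Jensen's inequality gives $\mathbb E\|v-Av\|^2\le r\mathcal E_1$. Thus
$$0.37\le\sqrt{1/n+\sqrt{e\,\mathcal E_2}}+\sqrt{\mathcal E_1}.$$
If $(\mathcal E_1+\mathcal E_2)/2\le1/800$, both risks are at most $1/400$. For $n\ge128$, the right side is then below $0.36$, a contradiction. □

**Proof of Theorem 3(b).** Use the base family without copies. Inequality (2) gives $C_{\sqrt M}\le6/\sqrt M$.

Now let $r=n=M$, and let $J$ index the targets sampled exactly once. Then
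$$\frac{\mathbb E|J|}n=\frac12\Big(1-\frac1{2n}\Big)^{n-1}\ge\frac1{2\sqrt e}>0.3.$$
Given the task and the sampled states, the mean squared error at $s_l$ is $(Av-v)_l^2+\sum_jA_{lj}^2$. Each target has probability $1/(2n)$, so
$$\mathbb E\sum_{l\in J}\big[(Av-v)_l^2+A_{ll}^2\big]\le2n\,\mathcal E.$$
Facts 1 and 3 and Cauchy–Schwarz give $\mathbb E\operatorname{Tr}A^0_{JJ}\le1+n\sqrt{2\mathcal E}$. Substituting into (9),
$$0.3\le\sqrt{1/n+\sqrt{2\mathcal E}}+\sqrt{2\mathcal E}.$$
For $n\ge256$ and $\mathcal E\le1/800$, the right side is below $0.29$. Every representation therefore has risk greater than $1/800$. □
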